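\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\seg}{{\upharpoonright}}
\newcommand{\cat}{{}^\frown}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\repair}{repair}

\title{Computable online learning of arbitrary classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Which hypothesis classes can be learned online by a computer program? Kalociński and Steifer (2025) answered this question for universal online learning in two cases: when the learner must halt on every input, and when the class is computably enumerable. They left open the general case, and the same question for uniform mistake bounds. We give exact characterizations for both. An arbitrary class is computably universally online learnable if and only if it is locally enumerable, meaning that every realizable partial labeling is extended by a total program generated from a finite part of that labeling. Equivalently, some algorithm fits hypotheses to the data without producing an infinite ladder of errors. Bounded ladders characterize uniform mistake bounds. Locality cannot be avoided: no criterion based on an enumerable, or even $\Sigma^1_1$, superclass works in general. We then show that a total computable learner with a uniform mistake bound exists exactly when the class lies in an effectively closed Littlestone class in which every realizable sample can be fitted by one of boundedly many programs computed from it. The same condition characterizes computable agnostic learning against the best hypothesis in hindsight.
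\end{abstract}

\section{Introduction}\label{sec:introduction}

Online binary classification is well understood as long as a learner may be any function. The number of mistakes can be bounded uniformly exactly when the class has finite Littlestone dimension \citep{littlestone1988}. It can be kept finite on every realizable sequence exactly when the class has no infinite Littlestone tree \citep{bousquet2021}. The second goal is known as \emph{universal online learning}. Neither theorem says whether the learner can be programmed.

For uniform mistake bounds, \citet{hasrati2023} found a class of Littlestone dimension $1$ with no computable learner. Later work gave a sufficient condition and a necessary one. Finite Littlestone dimension suffices if an algorithm finds a member of the class consistent with any given realizable sample \citep{assos2023,kozachinskiy2024}. This covers the recursively enumerably representable ($RER$) classes, whose members can be listed by a program. In the other direction, \citet{dellerose2025} introduced the \emph{effective Littlestone dimension} and showed that it is finite whenever a total computable learner with a uniform mistake bound exists. They also showed that the converse fails.

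For universal online learning, \citet{kalocinski2025} proved that a class has a \emph{total} computable learner if and only if its closure is contained in an $RER$ class. For $RER$ classes, they proved that the same condition characterizes learnability by arbitrary computable learners, which need to halt only on realizable samples. In general such learners are strictly stronger than total ones. Their Section~3 asks for a characterization valid for all classes, and raises the same question for uniform mistake bounds.

Descriptions of total predictors by enumerations and by time bounds go back to the theory of inductive inference, where values are usually predicted in their natural order \citep{barzdins1972,blum1975,zeugmann2008}. Recently, \citet{lu2026} gave an order-theoretic characterization of prediction with finitely many mistakes on a fixed target. That theorem places no computability constraint on the learner, and the effective counterpart discussed there again concerns total learners.

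In this paper we answer both questions of Kalociński and Steifer, with no assumption on how the class is presented. We also identify what has to be added to finite effective Littlestone dimension to obtain a total computable learner.

\section{Main results}\label{sec:results}

We first summarize the results. Definitions, examples and formal statements follow in Sections~\ref{sec:setting}--\ref{sec:agnostic}.

Section~\ref{sec:universal} treats universal learning. Theorem~\ref{thm:universal} characterizes it for arbitrary classes in three ways: by enumerations, by running times, and by a forbidden pattern of errors. Theorem~\ref{thm:nocover} shows that the quantifier over partial labelings in these conditions cannot be replaced by containment in a simply definable class.

Section~\ref{sec:uniform} treats uniform mistake bounds. Theorem~\ref{thm:uniform} is a characterization for arbitrary computable learners. For total learners, Theorem~\ref{thm:total} gives a structural characterization, which mentions neither mistakes nor the order of examples. Theorem~\ref{thm:nolist} shows that this structure can be absent when the learner is partial.

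Finally, Theorem~\ref{thm:agnostic} in Section~\ref{sec:agnostic} shows that the condition of Theorem~\ref{thm:total} also characterizes sublinear regret against the best hypothesis in hindsight.

\subsection{Setting}\label{sec:setting}

We work in the model of \citet{kalocinski2025}. A \emph{class} $\mc H$ is a nonempty set of functions from $\N$ to $\{0,1\}$, and $\ol{\mc H}$ is its closure in the Cantor space. An \emph{example} is a pair in $\N\times\{0,1\}$, and a \emph{sample} is a finite sequence of examples. We write $R_{<i}$ for the first $i$ terms of a sequence $R$. A sample is \emph{realizable} if some member of $\mc H$ is consistent with it. An infinite sequence is realizable if all its finite prefixes are.

A \emph{learner for $\mc H$} is a partial function $L(S,x)$ with values in $\{0,1\}$, defined whenever $S$ is a realizable sample and $x\in\N$. It is \emph{total} if it is defined on all samples. It makes a mistake in round $t$ of $R=(x_t,y_t)_t$ if $L(R_{<t},x_t)\ne y_t$.

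\begin{definition}
A class is computably universally online learnable if some computable learner for it makes finitely many mistakes on every infinite realizable sequence. A learner has mistake bound $d$ if it makes at most $d$ mistakes on every realizable sample. It has a uniform mistake bound if this holds for some $d$.
\end{definition}

We write $\varphi_e$ for the partial function from $\N$ to $\{0,1\}$ computed by program $e$. A class is $RER$ if it equals $\{\varphi_e:e\in E\}$ for a computably enumerable (c.e.) set $E$. A class is \emph{effectively closed} if it consists of the functions that are consistent with no sample from some c.e.\ set. The Littlestone dimension $\Ldim(\mc H)$ is the supremum of the depths of complete binary trees, with inner nodes labeled by numbers, in which every branch describes a realizable sample.

Adversary may withhold some points forever. We therefore need a name for everything that can be revealed in a single play.

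\begin{definition}[fragment]
A fragment of $\mc H$ is a partial function $p$ from $\N$ to $\{0,1\}$ all of whose finite parts are realizable. We write $S\subseteq p$ if every example of $S$ lies in the graph of $p$.
\end{definition}

By compactness, the fragments are exactly the restrictions of members of $\ol{\mc H}$ to subsets of $\N$.

The next notion is a computable version of the consistent oracle of \citet{assos2023}. Its outputs need not belong to the class.

\begin{definition}[fitter, ladder]\label{def:ladder}
A fitter for $\mc H$ is an algorithm $\rho$ which, on every realizable sample $S$, returns a program for a total function $\rho_S$ consistent with $S$.

Let $R=(x_j,y_j)_j$ be a finite or infinite realizable sequence, and put $h_i=\rho_{R_{<i}}$. A ladder of $\rho$ on $R$ is a finite or infinite sequence of pairs of rounds $i_1\le j_1<i_2\le j_2<\cdots$ such that
\[
h_{i_a}(x_{j_b})\ne y_{j_b}\qquad\text{whenever } a\le b.
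\]
Its length is the number of pairs.
\end{definition}

For $a>b$ we have $h_{i_a}(x_{j_b})=y_{j_b}$ by consistency. A fitter with short ladders need not be a good predictor. For instance, if each $h_i$ is wrong at $x_i$ and at no other $x_j$, then every prediction is wrong, but all ladders on $R$ have length $1$.

\subsection{Universal learning}\label{sec:universal}

A learner that is allowed to diverge can use the data to find out which programs are safe to run. This suggests letting the enumeration depend on the data.

\begin{definition}[locally $RER$ class]\label{def:local}
A class $\mc H$ is locally $RER$ if there is a c.e.\ set $G$ of pairs $(S,e)$, with $S$ a sample and $e$ a program, such that for every fragment $p$ of $\mc H$ the family
\[
\mc Z_p=\{\varphi_e : (S,e)\in G \text{ for some } S\subseteq p\}
\]
consists of total functions and contains an extension of $p$.
\end{definition}

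\begin{example}
For each total $\varphi_e$, let $f_e(\langle e,x\rangle)=\varphi_e(x)$, and let $f_e$ be zero elsewhere. These functions do not lie in a single $RER$ class, since the total computable binary functions cannot be enumerated. They do form a locally $RER$ class. Pair the empty sample with a program for the zero function, and pair the sample $(\langle e,x\rangle,1)$ with the natural program for $f_e$. If this sample is realizable, then that program is total.
\end{example}

Our first theorem is proved in Section~\ref{proof:universal}.

\begin{restatable}{theorem}{Universal}\label{thm:universal}
For an arbitrary class $\mc H$, the following are equivalent:
\begin{enumerate}
\item $\mc H$ is computably universally online learnable.
\item $\mc H$ is locally $RER$.
\item There is a partial computable $t(S,x)\in\N$, defined whenever $S$ is realizable, with the following property. For every fragment $p$ there are a sample $S\subseteq p$ and a program which, on every $x$ in the domain of $p$, outputs $p(x)$ within $t(S,x)$ steps.
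\item Some fitter for $\mc H$ has no infinite ladder on any realizable sequence.
\end{enumerate}
\end{restatable}

The criterion of \citet{kalocinski2025} for $RER$ classes is a special case. If $\mc H$ is $RER$, then the realizable samples form a c.e.\ set, so the union of all the $\mc Z_p$ is an $RER$ class containing $\ol{\mc H}$. Conversely, such a class gives a set $G$ that uses only the empty sample. The proof also extends their characterization of proper learning to all classes. A computable universal learner whose hypotheses $L(S,\cdot)$ lie in $\ol{\mc H}$ for all realizable $S$ exists if and only if $G$ can be chosen so that every $\mc Z_p$ is contained in $\ol{\mc H}$.

\begin{example}
Let $\mc H$ be an $RER$ class with no infinite half-graph. That is, there are no $g_1,g_2,\ldots\in\mc H$, points $z_1,z_2,\ldots$ and bit $c$ such that $g_a(z_b)=c$ exactly when $a\le b$. Then $\mc H$ is computably universally online learnable, even if its Littlestone dimension is infinite. Indeed, returning the first consistent member of $\mc H$ is a fitter. An infinite ladder, restricted to infinitely many pairs with the same label $y_{j_b}$, would give an infinite half-graph.
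\end{example}

One might hope to keep the form of the earlier criterion by relaxing the requirement that the superclass be $RER$. Call a class \emph{$\Sigma^1_1$-representable} if it equals $\{\varphi_e:e\in E\}$ for a $\Sigma^1_1$ set $E$, and define \emph{$\Pi^1_1$-representable} classes in the same way. Both notions allow $E$ to be any arithmetical or hyperarithmetical set. In Section~\ref{proof:nocover} we prove the following.

\begin{restatable}{theorem}{NoCover}\label{thm:nocover}
There is a closed, computably universally online learnable class $\mc H$ with $\Ldim(\mc H)\le 1$ such that every $\Sigma^1_1$-representable class containing $\mc H$ has a closed subclass which is not computably universally online learnable.
\end{restatable}

Consider criteria of the form ``$\mc H$ is computably universally online learnable if and only if $\ol{\mc H}$ is contained in a member of $\mathfrak Y$''. By Theorem~\ref{thm:nocover}, no family $\mathfrak Y$ of $\Sigma^1_1$-representable classes gives a correct criterion. By Theorem~\ref{thm:universal}, a family of $\Pi^1_1$-representable classes does: for each c.e.\ set $G$, take the total computable functions all of whose restrictions $p$ satisfy the condition of Definition~\ref{def:local}. In this sense Theorem~\ref{thm:universal} is optimal.

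\subsection{Uniform mistake bounds}\label{sec:uniform}

Bounding the length of ladders gives the answer to the second question. The proof is in Section~\ref{proof:uniform}.

\begin{restatable}{theorem}{Uniform}\label{thm:uniform}
An arbitrary class $\mc H$ has a computable learner with a uniform mistake bound if and only if it has a fitter whose ladders on realizable sequences have bounded length. Mistake bound $d$ gives a fitter with no ladder of length $d+1$. A fitter with no ladder of length $m$ gives mistake bound $2^{O(m^2)}$.
\end{restatable}

The sufficiency adapts the arguments of \citet{assos2023} and \citet{kozachinskiy2024}. They assume that all fitted hypotheses come from one class of finite Littlestone dimension, whereas we constrain only the hypotheses met along a single play. It is natural to ask whether their global assumption is also necessary. For total learners it is, once the fitter is allowed a bounded number of attempts.

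\begin{definition}[list fitter]
A $K$-list fitter of $\mc H$ into a class $\mc Z$ is an algorithm which, on every $\mc H$-realizable sample $S$, returns $K$ programs, at least one of which computes a member of $\mc Z$ consistent with $S$. A list fitter is a $K$-list fitter for some $K\ge1$.
\end{definition}

The other programs on the list may diverge or compute arbitrary functions, and we are not told which program is the good one. The class $\mc Z$ need not be effective in any way. This weak form of access is still enough for learning.

\begin{restatable}{proposition}{ListSuffices}\label{prop:list}
If $\mc H$ has a list fitter into a class of finite Littlestone dimension, then $\mc H$ has a computable learner with a uniform mistake bound.
\end{restatable}

\begin{restatable}{theorem}{Total}\label{thm:total}
For an arbitrary class $\mc H$, the following are equivalent:
\begin{enumerate}
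\item $\mc H$ has a total computable learner with a uniform mistake bound.
\item $\mc H$ is contained in an effectively closed class $\mc P$ of finite Littlestone dimension which has a list fitter into itself.
\end{enumerate}
If the mistake bound is $d$, one can take $\Ldim(\mc P)\le d$ and lists of size at most $(d+2)^d$.
\end{restatable}

Both statements are proved in Section~\ref{proof:total}. The proofs of \citet{dellerose2025} show that finite effective Littlestone dimension amounts to containment in an effectively closed class of finite Littlestone dimension. Thus the list fitter is exactly what their necessary condition lacks.

For partial learners, the converse of Proposition~\ref{prop:list} is false, so Theorem~\ref{thm:uniform} cannot be restated in terms of list fitters. We show this in Section~\ref{proof:nolist}.

\begin{restatable}{theorem}{NoList}\label{thm:nolist}
There is a class of finitely supported functions which has a computable learner with mistake bound $2$, but has no list fitter into any class of finite Littlestone dimension.
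\end{restatable}

\subsection{Agnostic learning}\label{sec:agnostic}

By a \emph{randomized learner} we mean a program with access to fair random bits which, on each input $(S,x)$, outputs a bit with probability one. For an arbitrary sequence $R=(x_t,y_t)_{t=0}^\infty$, its regret is
\[
\Reg_n(R)=\sum_{t<n}\Pr[L(R_{<t},x_t)\ne y_t]-\min_{h\in\mc H}|\{t<n:h(x_t)\ne y_t\}|.
\]
The following theorem is proved in Section~\ref{proof:agnostic}.

\begin{restatable}{theorem}{Agnostic}\label{thm:agnostic}
For an arbitrary class $\mc H$, the following are equivalent:
\begin{enumerate}
\item $\mc H$ satisfies the conditions of Theorem~\ref{thm:total}.
\item Some randomized learner has $\Reg_n(R)\le O(\sqrt{n\log n})$, uniformly in $R$.
\item Some randomized learner has $\limsup_n \Reg_n(R)/n\le 0$ for every $R$.
\end{enumerate}
\end{restatable}

\citet{kalocinski2025} characterize agnostic learning by containment of $\ol{\mc H}$ in an $RER$ class. Their proof bounds the regret against each \emph{fixed} hypothesis, and their theorem should be read in that sense. Their Definition~3 takes the minimum over $\mc H$ separately for each $n$, as we do here. The two notions differ.

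\begin{example}
The closure of the class of thresholds on $\N$ is $RER$, so a computable learner has sublinear regret against each fixed threshold. The class has infinite Littlestone dimension, so it fails all the conditions of Theorem~\ref{thm:agnostic}.
\end{example}

\section{Discussion}\label{sec:discussion}

Computable online learning can ask for finitely many or for boundedly many mistakes, and it can use total or partial learners. \citet{kalocinski2025} characterized total learners with finitely many mistakes. Theorems~\ref{thm:universal}, \ref{thm:uniform} and~\ref{thm:total} cover the other three cases. Both criteria for total learners ask for a single well-behaved superclass. Both criteria for partial learners look at one play at a time, and Theorems~\ref{thm:nocover} and~\ref{thm:nolist} rule out the corresponding superclass criteria.

Two questions remain. We do not know whether lists of size one suffice in Theorem~\ref{thm:total} if the dimension of $\mc P$ is allowed to grow. Also, the mistake bound in our proof of Proposition~\ref{prop:list} is very large, and we have not tried to find its correct dependence on the list size and the dimension.

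\section{Proofs}\label{sec:proofs}

A \emph{mistake sequence} of a learner $L$ is a sample on which $L$ is defined and wrong in every round. Given functions $h_0,\dots,h_t$ and a probability distribution $\mu$ on $\{0,\dots,t\}$, their \emph{$\mu$-vote} at $x$ is $1$ if $\mu\{i:h_i(x)=1\}>1/2$, and $0$ otherwise. If the vote differs from $y$, then $\mu\{i:h_i(x)\ne y\}\ge 1/2$.

We use a standard way of making a learner consistent with a sample \citep[see, e.g., the canonical transcripts of][]{lu2026}. The procedure $\repair(U,S)$ does the following: as long as $L(U,\cdot)$ is wrong on some example of $S$, append the first such example to $U$; then return $U$. If $U$ is a mistake sequence at the start, it remains one throughout.

\subsection{Helpful lemmas}\label{sec:lemmas}

The first three lemmas are proved in Appendix~\ref{app:lemmas}. The first is the Projection Lemma of \citet{kalocinski2025}, stated for fragments.

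\begin{lemma}\label{lem:projection}
Suppose that a learner $L$ for $\mc H$ makes finitely many mistakes on every realizable sequence. Then for every fragment $p$ there is a sample $S\subseteq p$ such that $L(S,\cdot)$ extends $p$.
\end{lemma}

For sets $W_j\subseteq\{0,\dots,j\}$, a \emph{ladder in $(W_j)_j$} is a sequence $i_1\le j_1<i_2\le j_2<\cdots$ with $i_a\in W_{j_b}$ whenever $a\le b$. Definition~\ref{def:ladder} is the case
\begin{equation}\label{eq:errors}
W_j=\{i\le j: h_i(x_j)\ne y_j\}.
\end{equation}
The next lemma is a form of the combinatorial lemma of \citet{ptak1963}.

\begin{lemma}\label{lem:ptak}
If there is no infinite ladder in $(W_j)_{j\in\N}$, then some finitely supported rational probability distribution $\mu$ on $\N$ satisfies $\mu(W_j)<1/2$ for all $j$.
\end{lemma}

We also need a finite, online version. In round $t=0,1,\ldots$ of the \emph{voting game}, Voter names a rational probability distribution $\mu_t$ on $\{0,\dots,t\}$. The opponent answers with a set $W_t\subseteq\{0,\dots,t\}$ such that $\mu_t(W_t)\ge1/2$. The proof of the next lemma follows the recursive scheme of \citet{kozachinskiy2024}.

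\begin{lemma}[Voting Lemma]\label{lem:voting}
From $m\ge1$ one can compute a number $M(m)=2^{O(m^2)}$ and a strategy for Voter which guarantees a ladder of length $m$ in $(W_t)_{t<M(m)}$.
\end{lemma}

To handle lists, we run this strategy on all ways of choosing one program from each list. Fix $K\ge1$, $d\ge0$ and a partial computable map $\rho$ from samples to lists of $K$ programs. Put
\[
M=M(2^{d+1}),\qquad Q=K+K^2+\dots+K^M.
\]
A \emph{thread} consists of a sample $U=(x_j,y_j)_{j<t}$ with $t<M$, together with choices $k_0,\dots,k_t\in\{1,\dots,K\}$. Its \emph{hypotheses} are $h_0,\dots,h_t$, where $h_i$ is computed by the $k_i$-th program of $\rho(U_{<i})$. Its \emph{vote} is the $\mu_t$-vote of its hypotheses, where $\mu_t$ is the move of Voter's strategy for $m=2^{d+1}$ after the answers $W_0,\dots,W_{t-1}$ given by~\eqref{eq:errors}. The vote is a partial computable function, undefined when one of the required computations diverges.

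A \emph{pool} initially contains the $K$ threads with $t=0$. If a thread in the pool has vote $1-y$ at $x$, it may be \emph{refuted with $(x,y)$}. This removes it from the pool. If $t+1<M$, we then add its $K$ children, obtained by appending $(x,y)$ to $U$ and choosing $k_{t+1}$ in all possible ways. A thread is refuted only when its vote is wrong, so the sets $W_j$ of every thread in a pool are legal answers in the voting game.

\begin{lemma}[Pool Lemma]\label{lem:pool}
Suppose that $\rho$ is a $K$-list fitter of $\mc H$ into $\mc Z$, where $\Ldim(\mc Z)\le d$. Consider a sequence of refutations whose examples are all consistent with one member of $\mc H$. Then the pool always contains a thread whose hypotheses all belong to $\mc Z$, and whose vote is therefore total. Moreover, there are fewer than $Q$ refutations.
\end{lemma}

\begin{proof}
Call a thread \emph{good} if each $h_i$ belongs to $\mc Z$ and is consistent with $U_{<i}$. One of the initial threads is good.

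Suppose that a good thread is refuted with $(x_t,y_t)$. If $t+1=M$, then Lemma~\ref{lem:voting} gives a ladder of length $2^{d+1}$. Together with consistency, this means that $h_{i_a}(x_{j_b})\ne y_{j_b}$ exactly when $a\le b$. So the point $x_{j_b}$ separates the first $b$ of these $2^{d+1}$ hypotheses from the others. Binary search among them yields a tree of depth $d+1$ all of whose branches are $\mc Z$-realizable, which is impossible. Hence $t+1<M$. The sample $U\cat(x_t,y_t)$ is $\mc H$-realizable, so one of the children is good.

At most $Q$ threads are ever created, each is refuted at most once, and the pool is never empty. This proves the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}\label{proof:universal}

\Universal*

\begin{proof}
$(1)\Ra(3)$. Let $L$ be a computable universal learner for $\mc H$. From $S$ we can compute a program $e(S)$ for $L(S,\cdot)$. Let $t(S,x)$ be the running time of $e(S)$ on $x$. It is defined whenever $S$ is realizable, and the required property follows from Lemma~\ref{lem:projection}.

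$(3)\Ra(2)$. For every sample $S$ and program $e$, put into $G$ the pair consisting of $S$ and the following program. On input $x$, compute $t(S,x)$ and run $e$ on $x$ for that many steps. Return the output if there is one, and $0$ otherwise. This program is total whenever $S$ is realizable. By (3), every fragment $p$ has an extension in $\mc Z_p$.

$(2)\Ra(1)$ and $(2)\Ra(4)$. Let $(S_k,e_k)_{k\in\N}$ be a computable enumeration of $G$. On a sample $S$, the fitter $\rho$ examines $k=0,1,\ldots$ in turn. It skips $k$ unless every example of $S_k$ occurs in $S$. Otherwise it tests whether $\varphi_{e_k}$ is consistent with $S$, and returns $e_k$ if so. A realizable sample is a finite fragment. Hence, on such a sample, every test halts and some test succeeds.

Let $R$ be an infinite realizable sequence, and let $p$ be the fragment formed by its examples. Let $k$ be least such that $S_k\subseteq p$ and $\varphi_{e_k}$ extends $p$. For each $k'<k$, either $S_{k'}\not\subseteq p$, or $\varphi_{e_{k'}}$ is total and wrong on some example of $R$. Therefore $\rho_{R_{<i}}=\varphi_{e_k}$ for all large $i$. This function is correct on all of $R$. Thus $\rho$ has no infinite ladder on $R$, and the learner $L(S,x)=\rho_S(x)$ makes finitely many mistakes on $R$.

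$(4)\Ra(2)$. Let $\rho$ be as in (4). For every sample $S$ and every rational distribution $\mu$ on $\{0,\dots,|S|\}$, put into $G$ the pair consisting of $S$ and a program for the $\mu$-vote of the functions $\rho_{S_{<i}}$, $i\le|S|$. This program is total whenever $S$ is realizable.

Let $p$ be a fragment. If $p$ is empty, any member of $\mc Z_p$ extends it. Otherwise, list the graph of $p$ as an infinite sequence $R=(x_j,y_j)_j$, with repetitions if necessary. Define $W_j$ by~\eqref{eq:errors} with $h_i=\rho_{R_{<i}}$. Lemma~\ref{lem:ptak} gives a rational distribution $\mu$, supported on some $\{0,\dots,n\}$, with $\mu(W_j)<1/2$ for all $j$. Since $h_i(x_j)=y_j$ for $i>j$, the set $W_j$ contains every $i$ for which $h_i$ is wrong at $x_j$. So the $\mu$-vote of $h_0,\dots,h_n$ extends $p$. It belongs to $\mc Z_p$ because $R_{<n}\subseteq p$.
\end{proof}

For the remark on proper learning, note that the learner built in $(2)\Ra(1)$ uses only members of the families $\mc Z_p$. Conversely, given a proper learner, take $G=\{(S,e(S)):S\text{ a sample}\}$ and apply Lemma~\ref{lem:projection}.

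\subsection{Proof of Theorem~\ref{thm:nocover}}\label{proof:nocover}

\NoCover*

\begin{proof}
We use Kleene's theorem that well-foundedness is $\Pi^1_1$-complete \citep[see][Chapter~16]{rogers1967}. It gives a uniformly computable sequence of trees $T_i\subseteq\N^{<\omega}$ for which the set $WF=\{i:T_i\text{ has no infinite path}\}$ is not $\Sigma^1_1$. Let $L_0,L_1,\ldots$ be an effective list of all partial computable learners, and identify $\N$ with the set of triples $\langle e,i,\tau\rangle$, where $\tau\in\N^{<\omega}$. We diagonalize against $L_e$ along all branches of $T_i$ at once. This is a tree version of the evil sequences of \citet{kalocinski2025}.

Fix $e$ and $i$. For $\tau\in T_i$, define by recursion on its length
\[
S_\tau=\big(\langle e,i,\tau\seg k\rangle,\ g(\tau\seg k)\big)_{k<|\tau|},
\qquad
g(\tau)=1-L_e(S_\tau,\langle e,i,\tau\rangle).
\]
The function $g$ is partial computable, uniformly in $e$ and $i$. We define a total function $f_{e,i}$ by cases.
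\begin{enumerate}
\item[(a)] If $g$ is defined on all of $T_i$, let $f_{e,i}(\langle e,i,\tau\rangle)=g(\tau)$ for $\tau\in T_i$, and let $f_{e,i}$ be zero elsewhere.
\item[(b)] Otherwise, take the $\tau\in T_i$ with least code for which $S_\tau$ is defined and $g(\tau)$ is not. Let $f_{e,i}$ agree with $S_\tau$ and be zero elsewhere.
\end{enumerate}
Each $f_{e,i}$ is computable, and the relation $\varphi_c=f_{e,i}$ is arithmetical in $c,e,i$. The supports of these functions are pairwise disjoint. Hence any set of them, together with the zero function $\mathbf 0$, is closed and has Littlestone dimension at most $1$. Put
\[
\mc H=\{\mathbf 0\}\cup\{f_{e,i}:e\in\N,\ i\in WF\}.
\]

\paragraph{A computable learner for $\mc H$.}
The learner repeats the labels it has already seen, and predicts $0$ on new points. It does so until it has seen the label $1$ on two points $\langle e,i,\tau\rangle$ and $\langle e,i,\tau'\rangle$ with $\tau,\tau'$ incomparable. From then on it predicts by the formula in (a).

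In case (b), the positive points of $f_{e,i}$ lie on one branch. So if the switch happens on a realizable sample, then the target is $f_{e,i}$ and case (a) holds. All later predictions are then defined and correct. If the switch never happens, then the mistakes occur at distinct, pairwise comparable nodes of a single tree $T_i$ with $i\in WF$. Any such set of nodes is finite.

\paragraph{Superclasses of $\mc H$.}
Let $\mc Y=\{\varphi_c:c\in E\}$ contain $\mc H$, where $E$ is $\Sigma^1_1$. For each $e$, the set
\[
\{i:\exists c\,(c\in E\text{ and }\varphi_c=f_{e,i})\}
\]
is $\Sigma^1_1$ and contains $WF$. It cannot equal $WF$, so it contains some $i(e)\notin WF$. Thus $\mc H'=\{\mathbf 0\}\cup\{f_{e,i(e)}:e\in\N\}$ is a closed subclass of $\mc Y$.

No $L_e$ learns $\mc H'$. If $f_{e,i(e)}$ is defined by (b), then $L_e$ diverges on an input whose sample is $\mc H'$-realizable. If it is defined by (a), then an infinite path of $T_{i(e)}$ gives an $\mc H'$-realizable sequence on which $L_e$ is always wrong.
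\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{proof:uniform}

\Uniform*

\begin{proof}
Let $L$ be a computable learner with mistake bound $d$. Define $U(\emptyset)=\emptyset$ and
\[
U(S\cat(x,y))=\repair\big(U(S),S\cat(x,y)\big).
\]
For realizable $S$, every sequence built in this computation is a realizable mistake sequence, so it has length at most $d$. Hence $U(S)$ is defined, and $\rho_S=L(U(S),\cdot)$ is a fitter. In a ladder on $R$, the hypothesis $h_{i_a}$ is wrong at $x_{j_a}$, while $h_{j_a+1}$ is right there. So $U(R_{<j_a+1})$ is longer than $U(R_{<i_a})$. Since $j_a+1\le i_{a+1}$ and $U$ only grows along $R$, the ladder has length at most $d$.

Conversely, let $\rho$ be a fitter with no ladder of length $m$. The learner keeps the sample $U=(x_j,y_j)_{j<t}$ of examples on which it has erred, and the hypotheses $h_i=\rho_{U_{<i}}$ for $i\le t$. It predicts by their $\mu_t$-vote, where $\mu_t$ is the move of the strategy from Lemma~\ref{lem:voting} after the answers~\eqref{eq:errors}. Each mistake supplies a legal answer $W_t$. After $M(m)$ mistakes, $\rho$ would have a ladder of length $m$ on the realizable sample $U$. So the learner makes fewer than $M(m)$ mistakes.
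\end{proof}

\subsection{Proofs of Proposition~\ref{prop:list} and Theorem~\ref{thm:total}}\label{proof:total}

\ListSuffices*

\begin{proof}
The learner maintains a pool for the given list fitter. On a point $x$, it runs the votes of all threads in the pool in parallel, and predicts the first value obtained. If the prediction is wrong, it refutes the thread that supplied it with the revealed example. On a realizable sample, Lemma~\ref{lem:pool} shows that some vote always halts and that there are fewer than $Q$ mistakes.
\end{proof}

\Total*

\begin{proof}
$(2)\Ra(1)$. By Proposition~\ref{prop:list}, the class $\mc P$ has a computable learner $L$ with a uniform mistake bound. Since $\mc P$ is effectively closed, compactness shows that the samples which are not $\mc P$-realizable form a c.e.\ set. On input $(S,x)$, run $L(S,x)$ in parallel with an enumeration of this set. Return $L(S,x)$ if it halts first, and return $0$ if $S$ is enumerated first. This learner is total, and it agrees with $L$ on all $\mc H$-realizable samples.

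$(1)\Ra(2)$. Let $L$ be total and computable, with mistake bound $d$ on $\mc H$. Let $\mc P$ be the class of functions that are consistent with no mistake sequence of $L$ of length $d+1$. It is effectively closed and contains $\mc H$. In any tree of depth $d+1$, the branch that always contradicts $L$ is such a mistake sequence. Hence $\Ldim(\mc P)\le d$.

It remains to build the list fitter. The hypotheses of $L$ need not belong to $\mc P$. However, when one does not, this is witnessed by $d+1$ points, and we can branch on which of those points is mislabeled. Branching on small witnesses is used in a similar way, without computability constraints, in the bounds of \citet{chase2020} for equivalence queries.

Given a sample $S$, we define samples $U_w$ for words $w$ over $\{0,\dots,d\}$ by a computation that may diverge. Put $U_\emptyset=\repair(\emptyset,S)$. Once $U_w$ is defined, let $h_w=L(U_w,\cdot)$, and search in a fixed order for a mistake sequence of length $d+1$ that is consistent with $h_w$. If one is found, with points $z_0,\dots,z_d$, put
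\[
U_{wl}=\repair\big(U_w\cat(z_l,1-h_w(z_l)),\,S\big)\qquad(l=0,\dots,d).
\]
Whenever $U_w$ is defined, it is a mistake sequence of length at least $|w|$, and $h_w$ is a total function consistent with $S$. For each $w$ of length at most $d$, the fitter lists the program which, on input $x$, computes $U_w$ and then returns $L(U_w,x)$. Writing these programs down does not require running them. Their number is $\sum_{r\le d}(d+1)^r\le(d+2)^d$.

Suppose that $S$ is consistent with $f\in\mc P$. If $U$ is a mistake sequence consistent with $f$, then so is every sequence built by $\repair(U,S)$. All of these have length at most $d$, so the procedure halts. In particular, $U_\emptyset$ is defined and consistent with $f$. Choose a longest word $w$ such that $U_w$ is defined and consistent with $f$. It exists because every such word satisfies $|w|\le|U_w|\le d$.

If $h_w\notin\mc P$, then the search at $w$ succeeds. The mistake sequence it finds is not consistent with $f$, so $f(z_l)=1-h_w(z_l)$ for some $l$. Then $U_{wl}$ is defined and consistent with $f$, contrary to the choice of $w$. Hence $h_w$ is a member of $\mc P$ that is consistent with $S$ and computed by a listed program.
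\end{proof}

\subsection{Proof of Theorem~\ref{thm:nolist}}\label{proof:nolist}

\NoList*

\begin{proof}
For each triple $c=(e,K,d)$ with $K\ge1$, we make sure that program $e$ is not a $K$-list fitter into a class of Littlestone dimension at most $d$. As in the counterexample of \citet{dellerose2025}, different requirements use disjoint sets of points. Let $M$ and $Q$ be as in Section~\ref{sec:lemmas}, and compute $D$ such that
\begin{equation}\label{eq:D}
2^{2^M}(D+1)^{dM}<2^D.
\end{equation}

\paragraph{Construction.}
For each $c$, we run a knockout tournament with $2^{DQ}$ contestants and $Q$ rounds. Each match has $2^D$ participants, and only its winner advances. Every contestant has a separate pool for the map computed by program $e$. The matches are played one after another, and at most one starts at each computation step.

A match that starts at step $s$ uses the points $\langle c,s,1\rangle,\dots,\langle c,s,D\rangle$. The $2^D$ labelings of these points are assigned bijectively to the participants. We then search in parallel for a participant $a$, a thread in the pool of $a$, and a point $z$ of the match, such that the vote of the thread at $z$ is defined and differs from the label $y$ assigned to $a$ at $z$. At the first success, $a$ wins the match and the thread is refuted with $(z,y)$. If the search never succeeds, the match lasts forever.

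For a contestant $a$, let $g_a$ take the labels assigned to $a$ on all matches that $a$ enters, and be zero elsewhere. This function is total and computable uniformly in $c$ and $a$, because its value at $\langle c,s,l\rangle$ is known after $s$ steps. Let $f_a$ agree with $g_a$ on the matches that $a$ wins, and be zero elsewhere. Let $\mc H$ consist of the zero function and the functions $f_a$ from all tournaments. Their supports are finite and pairwise disjoint.

\paragraph{A learner with two mistakes.}
Predict $0$ until the first mistake. On a realizable sample, this mistake occurs in a match that has a winner $a$, and the target is $f_a$. Simulate the tournament until $a$ is known, and then predict by $g_a$. A second mistake can occur only in a match that $a$ enters and does not win. There is at most one such match, and the mistaken point identifies it. Setting $g_a$ to zero on that match gives $f_a$, so there are no further mistakes.

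\paragraph{No list fitter.}
Suppose that program $e$ is a $K$-list fitter of $\mc H$ into $\mc Z$, where $\Ldim(\mc Z)\le d$, and consider the tournament for $c=(e,K,d)$. All refutations in the pool of $a$ use examples consistent with $f_a$. By Lemma~\ref{lem:pool}, no contestant wins $Q$ matches. Hence some match lasts forever.

By the same lemma, each participant in that match has a thread whose vote is total and is a Boolean function of $M$ members of $\mc Z$, with repetitions allowed. Since the search fails, this vote equals the labeling assigned to the participant. So Boolean functions of $M$ members of $\mc Z$ realize all $2^D$ labelings of $D$ points.

On the other hand, the VC dimension of $\mc Z$ is at most $\Ldim(\mc Z)\le d$. Therefore $\mc Z$ realizes at most $(D+1)^d$ labelings of any $D$ points \citep{sauer1972}. Boolean functions of $M$ of its members then realize at most $2^{2^M}(D+1)^{dM}$ labelings, which contradicts~\eqref{eq:D}.
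\end{proof}

\subsection{Proof of Theorem~\ref{thm:agnostic}}\label{proof:agnostic}

\Agnostic*

\begin{proof}
The implication $(1)\Ra(2)$ is the reduction to expert advice of \citet{bendavid2009}. We check its computability in Appendix~\ref{app:experts}. The implication $(2)\Ra(3)$ is immediate.

$(3)\Ra(1)$. Let $L$ be as in (3). On each input, the probabilities of the two outputs sum to $1$ and can be computably approximated from below. Let $L'(S,x)$ be the first bit whose probability is found to exceed $1/3$. Then $L'$ is total and computable. Whenever $L'$ is wrong, $L$ is wrong with probability greater than $1/3$. For a sample $U$, put $L'_U(S,x)=L'(U\cat S,x)$.

We claim that, for some $U$ and $m$, the learner $L'_U$ has no realizable mistake sequence of length $m$. Suppose not. Let $U_0=\emptyset$ and $U_{k+1}=U_k\cat V_k$, where $V_k$ is a realizable mistake sequence of $L'_{U_k}$ of length $6|U_k|+6$. Let $R$ be the infinite sequence extending all the $U_k$. Some member of $\mc H$ is consistent with $V_k$, so it makes at most $|U_k|$ errors on $U_{k+1}$. For $n=|U_{k+1}|=7|U_k|+6$, we obtain
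\[
\Reg_n(R)\ge |V_k|/3-|U_k|=|U_k|+2\ge n/7.
\]
This holds for every $k$, contradicting (3).

Fix $U$ and $m$ as in the claim. Consider the learner that predicts $L'_U(V,x)$, where $V$ is the sequence of examples on which it has erred so far. It is total and computable. On a realizable sample, $V$ is a realizable mistake sequence of $L'_U$. So this learner makes fewer than $m$ mistakes.
\end{proof}

\appendix

\section{Proofs of helpful lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:projection}]
Every sample $S\subseteq p$ is realizable, so $L(S,\cdot)$ is total. If none of these functions extends $p$, then every $S\subseteq p$ can be prolonged by an example of $p$ on which $L$ is wrong. Starting from the empty sample, we obtain an infinite realizable sequence on which $L$ is always wrong, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ptak}]
The lemma of \citet{ptak1963} states the following. Let $\mc W$ be a family of finite subsets of $\N$, and suppose that $\inf_\mu\sup_{W\in\mc W}\mu(W)>0$, where $\mu$ ranges over the finitely supported probability distributions on $\N$. Then there is an infinite set $I$ each of whose finite subsets is contained in a member of $\mc W$.

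Suppose that no rational $\mu$ is as required. Then $\sup_j\mu(W_j)\ge1/2$ for every finitely supported rational distribution $\mu$. By approximation, the same holds for real $\mu$. Let $I$ be given by Pt\'ak's lemma for $\mc W=\{W_j:j\in\N\}$. For $b=1,2,\ldots$, choose $i_b\in I$ larger than all indices chosen so far, and then choose $j_b$ with $\{i_1,\dots,i_b\}\subseteq W_{j_b}$. Since $W_{j_b}\subseteq\{0,\dots,j_b\}$, we have $i_b\le j_b$. This is an infinite ladder.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:voting}]
For $k\ge1$ and $\varepsilon\in\{1,4^{-1},4^{-2},\ldots\}$, we define a procedure $P(k,\varepsilon)$ for Voter. It can start in any round, lasts a fixed number $M(k,\varepsilon)$ of rounds, and returns a rational distribution $\nu$ on the set of rounds it used. We prove the following by induction on $k$:
\begin{quote}
If $\nu(A)\ge\varepsilon$, then there is a ladder of length $k$, within the rounds used, with $i_1,\dots,i_k\in A$.
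\end{quote}

The procedure $P(1,\varepsilon)$ uses one round $t$. It plays and returns the point mass at $t$. Then $t\in W_t$, and $i_1=j_1=t$ is the required ladder.

For $P(k+1,\varepsilon)$, put $q=4/\varepsilon$. Run $P(k,\varepsilon/4)$ consecutively $q$ times, obtaining $\nu_1,\dots,\nu_q$. In the next round $t$, play $\mu_t=(\nu_1+\dots+\nu_q)/q$. Return $\mu_t$ conditioned on the answer $W_t$.

Suppose that $\nu(A)\ge\varepsilon$, and put $B=A\cap W_t$. Since $\mu_t(W_t)\ge1/2$, we have $\mu_t(B)\ge\varepsilon/2$. If at most one $r$ satisfied $\nu_r(B)\ge\varepsilon/4$, we would have $\mu_t(B)<1/q+\varepsilon/4=\varepsilon/2$. So there are two such indices $r<r'$. By induction, run $r$ contains a ladder of length $k$ with $i_1,\dots,i_k\in B$. Choose $i_{k+1}\in B$ among the rounds of run $r'$, and put $j_{k+1}=t$. Then $j_k<i_{k+1}<j_{k+1}$, and $i_1,\dots,i_{k+1}$ all lie in $A\cap W_t$. This completes the induction.

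Voter's strategy is $P(m,1)$, and the ladder is obtained by taking $A$ to be the set of all rounds. We have $M(1,\varepsilon)=1$ and $M(k+1,\varepsilon)=(4/\varepsilon)M(k,\varepsilon/4)+1$. Therefore
\[
M(m)=M(m,1)\le\prod_{r=1}^{m-1}(4^r+1)=2^{O(m^2)}.\qedhere
\]
\end{proof}

\section{From mistake bounds to regret}\label{app:experts}

We prove $(1)\Ra(2)$ of Theorem~\ref{thm:agnostic}. Let $L$ be a total computable learner with mistake bound $d\ge1$. Divide the rounds into consecutive blocks of lengths $1,2,4,\ldots$, and start afresh in each block.

In a block of length $T$, use one expert for each set $I$ of at most $d$ of its rounds. There are $N\le(T+1)^d$ experts. Expert $I$ keeps a private sample $S$, initially empty. On the point $x_t$, it predicts $1-L(S,x_t)$ if $t\in I$, and $L(S,x_t)$ otherwise. It then appends $x_t$, labeled by its own prediction, to $S$. All experts are total and computable because $L$ is. For $h\in\mc H$, let $I$ be the set of rounds in which $L$ errs when the points of the block are labeled by $h$. Then $|I|\le d$, and expert $I$ predicts $h(x_t)$ throughout the block.

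With $N$ experts and rate $\eta$, the randomized exponentially weighted forecaster has expected regret at most $(\ln N)/\eta+\eta T/8$ at every time up to $T$ \citep[Theorem~2.2]{cesabianchi2006}. For $\eta=\sqrt{8(\ln N)/T}$, this is at most $\sqrt{dT\ln(T+1)/2}$. The losses of the best hypotheses in the separate blocks add up to at most the loss of the best single hypothesis. Summing over the blocks gives $\Reg_n(R)\le O(\sqrt{dn\log n})$.

The probability with which this forecaster predicts $1$ in round $t$ is a computable real, uniformly in the input. Replace it by a dyadic rational in $[0,1]$ within distance $2^{-t}$. The resulting learner reads finitely many random bits in each round and always halts, and its regret is larger by at most $2$.

\end{document}
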